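# Learning Advertisement Thresholds from Viewer Counts: The Exact SPSA Gain Region for a Two-State Multiple Stopping POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Aprem and Bhatt schedule advertisements on a live channel by thresholding a belief computed from Poisson viewer counts. They tune the thresholds by simultaneous perturbation stochastic approximation (SPSA). We show that the discounted revenue has zero gradient at almost every parameter, and ask which gains nevertheless find the best schedule. We answer this for projected SPSA with independent simulations, two positively correlated engagement states and any number of ads. Let the gains be $a_n\asymp n^{-\kappa}$ and $c_n\asymp n^{-\Upsilon}$, with $1/2<\kappa\le1$ and $\Upsilon>0$. Suppose that waiting is strictly optimal at the start and that a zero count does not raise the initial belief. Then, for almost every reward vector, the revenue converges almost surely to the global optimum if and only if $2\Upsilon<\kappa\le\Upsilon+\frac12$. In particular, the classical condition $\sum(a_n/c_n)^2<\infty$ must be violated. With the classical gains $\kappa=1$, $\Upsilon<1/2$, the iterates converge with positive probability into any prescribed open set of thresholds.

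**Index Terms:** multiple stopping, POMDP, threshold policy, stochastic approximation, discontinuous objective.

## I. Introduction

A live channel earns more from an ad when its audience is engaged. Krishnamurthy, Aprem and Bhatt [1] model engagement as a hidden Markov chain and the number of viewers as a Poisson observation of it. Placing $L$ ads is then a multiple stopping problem. Extending Nakai [3], they establish a nested threshold structure for the optimal policy. They estimate linear thresholds by SPSA, and both [1] and the later version [2] state that the estimates converge to a local optimum.

*Problem Formulation:* Viewer counts are integers, so only countably many beliefs can occur. Moving a threshold changes the revenue only when it passes one of them. The objective is therefore a staircase, whose steps may be dense. Does SPSA optimize it, and for which gains?

*Main Results:*

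1. For any number of states, the gradient of the revenue vanishes almost everywhere (Proposition 1).
2. For two states, under assumptions (A1)–(A3) below and for almost every reward, projected SPSA attains the globally optimal revenue when $2\Upsilon<\kappa\le\Upsilon+\frac12$. Every other pair of exponents fails, unless showing an ad immediately is optimal (Theorem 1).
3. In the same model, classical gains can produce a limit in any open set, including sets with no local optimum (Theorem 2).

Simulation noise is what carries the iterates across flat parts of the staircase, and this requires $\sum(a_n/c_n)^2=\infty$. The jumps confine the iterates near the optimum, and this requires steps much shorter than the perturbation, $a_n/c_n\ll c_n$.

*Context:* The classical theorems [4], [5] assume $\sum(a_n/c_n)^2<\infty$. For smooth objectives and light-tailed noise, this condition can be relaxed [7, Ch. 5]. Here its failure is necessary. The idea that SPSA explores through its own randomness is due to Maryak and Chin [8], who prove global convergence in probability for smooth objectives. Rásonyi and Tikosi [9] allow discontinuous samples, but with a smooth mean. Hammar and Stadler [10] apply SPSA to multiple stopping with a scalar belief, using smooth randomized versions of threshold policies. Bhandari and Russo [11] exclude suboptimal stationary points for threshold policies in a stopping problem, assuming differentiability and an exploratory initial distribution. Our convergence theorem is almost sure and global, with deterministic thresholds, one initial belief and a discontinuous mean.

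Section II gives the model and the algorithm. Section III states the main theorem, and Section IV describes the limits under classical gains. Proofs are in the appendices.

## II. Model and Problem Formulation

### A. Live channel model

Engagement $X_t\in\{1,\dots,S\}$ is a Markov chain with transition matrix $P$ and fixed initial law $\pi_0$. Given the chain, the counts $Y_1,Y_2,\dots$ are independent Poisson variables with means $g_{X_t}>0$. The belief $\pi_t$ is the law of $X_t$ given $Y_1,\dots,Y_t$. An ad shown in state $i$ earns $r_i\ge0$, and the discount factor is $\rho\in(0,1)$.

With $l$ ads remaining, the linear threshold policy of [1] shows an ad when
$$\pi_t(2)+\sum_{i=1}^{S-2}\theta_l(i)\,\pi_t(i+2)\le\theta_l(S-1).$$
Let $0\le\tau_L<\dots<\tau_1$ be the ad times; an ad that is never shown earns nothing. The revenue of a session and its mean are
$$R(\theta)=\sum_{l=1}^L\rho^{\tau_l}r_{X_{\tau_l}},\qquad J(\theta)=\mathbb E R(\theta).$$
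Thus $0\le R\le M:=L\max_i r_i$. Write $J^*$ for the optimal mean revenue over all policies based on the counts.

**Proposition 1.** For every $S\ge2$, at Lebesgue-almost every $\theta$, the function $J$ is differentiable and $\nabla J(\theta)=0$.

### B. The stochastic approximation algorithm

From now on $S=2$ and $p_t=\pi_t(1)$. We write a policy as $\theta\in(-\infty,1)^L$: with $l$ ads remaining, show one when $p_t\ge\theta_l$. There are optimal thresholds
$$0\le\theta_L^*\le\dots\le\theta_1^*<\rho$$
(Appendix A), so we search in $\Theta=[0,\rho]^L$.

At iteration $n$, draw $\omega^n$ uniformly from $\{-1,1\}^L$. Simulate two independent sessions with thresholds $\theta^n\pm c_n\omega^n$, obtaining revenues $R_n^\pm$. Update
$$\theta^{n+1}=\operatorname{Proj}_\Theta(\theta^n+s_n\zeta^n),\qquad s_n=\frac{a_n}{2c_n},\qquad \zeta^n=(R_n^+-R_n^-)\,\omega^n. \tag{1}$$
The gains have the form used in [1]:
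$$a_n=\varepsilon(n+1+\varsigma)^{-\kappa},\qquad c_n=\mu(n+1)^{-\Upsilon},$$
where $1/2<\kappa\le1$, $\Upsilon,\varepsilon,\varsigma>0$ and $0<\mu<1-\rho$.

Recursion (1) differs from Algorithm 1 of [1] in two ways. It varies the $L$ thresholds separately and projects them, in place of a constrained reparametrization. It also runs each session to its almost surely finite end.

## III. Gains That Find the Optimal Schedule

### A. Assumptions

Let $T_yp$ be the belief that follows $p$ when the next count is $y$.

- **(A1)** $1>P_{11}>P_{21}>0$ and $g_1>g_2$.
- **(A2)** $0<r_2<\rho r_1$.
- **(A3)** $p_*\le p_0<1$, where $p_*\in(0,1)$ is the fixed point of $T_0$.

(A1) is a strict form of the total positivity assumptions of [1]. The upper bound in (A2) excludes only models in which waiting is never useful. (A3) says that $T_0p_0\le p_0$, which holds for the stationary prior.

### B. Main result

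**Theorem 1.** Assume (A1)–(A3). There is a Lebesgue null set $\mathcal N$, depending only on $(P,g,\rho,p_0,L)$, such that the following hold for every $\theta^0\in\Theta$.

**A.** If $2\Upsilon<\kappa\le\Upsilon+\frac12$ and $r_2/r_1\notin\mathcal N$, then $J(\theta^n)\to J^*$ almost surely.

**B.** If $\kappa\le2\Upsilon$, then almost surely each coordinate of $\theta^n$ equals $0$ infinitely often and equals $\rho$ infinitely often.

**C.** If $\kappa>\Upsilon+\frac12$, then with positive probability $\theta^n$ converges to a point of $(0,p_*)^L$. This policy shows the ads at times $0,\dots,L-1$, whatever the counts.

Consequently, if $p_0<\theta_L^*$ and $r_2/r_1\notin\mathcal N$, then
$$J(\theta^n)\to J^*\ \text{almost surely}\quad\Longleftrightarrow\quad 2\Upsilon<\kappa\le\Upsilon+\tfrac12 .$$

The condition in part C is exactly $\sum(a_n/c_n)^2<\infty$. It includes the customary pairs $(\kappa,\Upsilon)=(1,1/6)$ and $(0.602,0.101)$ of [6]. The pair $(0.6,0.2)$ falls under part A. That part concerns revenue because a whole box of thresholds may be optimal.

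Part A rests on three propositions, each assuming (A1)–(A3). The first says that a threshold is pushed in the right direction once the thresholds for later ads are accurate.

**Proposition 2.** There is $\epsilon_0\in(0,1)$ such that, for all $l$ and $\delta>0$, if $|\theta_k-\theta_k^*|\le\epsilon_0\delta$ for all $k<l$, then $J$ is nondecreasing in $\theta_l$ on $(-\infty,\theta_l^*-\delta]$ and nonincreasing on $[\theta_l^*+\delta,1)$.

**Proposition 3.** If $0<\kappa-\Upsilon\le\frac12$, then $\theta^*$ is almost surely a limit point of $(\theta^n)$.

The last proposition surrounds the optimum by finitely many jumps. Let $\theta[l{:}u]$ denote $\theta$ with coordinate $l$ replaced by $u$. At the upper endpoint $x$ of an interval for $\theta_l$, define the *outward drop* as $J(\theta[l{:}x])-J(\theta[l{:}x+])$, where $x+$ denotes a right limit. At a lower endpoint, use the negative of this expression.

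**Proposition 4.** Let $r_2/r_1\notin\mathcal N$ and $\epsilon>0$. There are $\eta_1>0$ and intervals $I_l=(x_l^-,x_l^+]$, with $-\infty\le x_l^-<\theta_l^*<x_l^+<1$, such that:

1. $J\ge J^*-\epsilon$ on $\mathcal I=\prod_l I_l$.
2. The outward drop at each finite endpoint of $I_l$ is nonnegative if $\theta_k\in I_k$ for all $k<l$. It is at least $\eta_1$ if $\theta_k\in I_k$ for all $k\ne l$.

The difficulty is that an error in one ad can lead to beliefs that the optimal policy never meets at the next stage. The later thresholds need not be correct there. We resolve this using a property of the Poisson filter: moving one viewer to the next time slot raises the final belief.

## IV. Limits under Classical Gains

The failure in Theorem 1C is not confined to very low thresholds.

**Theorem 2.** Assume (A1)–(A3) and $\kappa>\Upsilon+\frac12$. There is $\kappa_0<1$, depending on $\Upsilon$ and the model, with the following property. Suppose that
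$$\text{(i)}\ \ \frac{g_1}{g_2}>\frac{P_{11}P_{22}}{P_{12}P_{21}}\qquad\text{or}\qquad\text{(ii)}\ \ \kappa>\kappa_0 .$$

**A.** For every $\theta^0\in\Theta$ and every nonempty open $O\subset\Theta$, with positive probability $\theta^n$ converges to a point of $O$.

**B.** In case (ii), if also $p_0<\rho$ and $T_1p_*\le T_0p_0$, then with positive probability $\theta^n$ converges to a point that is not a local maximum of $J$, even in the non-strict sense.

*Example:* Take $P_{11}=P_{22}=0.94$ and $r=g=(184,139)$. These are the diagonal entries and means of the first two states in the YouTube Live model of [1]. Let $p_0=1/2$ and $\rho=0.9$. The log-odds of $T_0p_0$ is $-45$, and that of $T_1p_*$ is below $-47$. Hence Theorem 2B applies to the gains $(1,1/6)$.

## V. Conclusion

For the two-state model, threshold search by SPSA succeeds in a triangle of gain exponents that is disjoint from the classical region. The results are asymptotic and give no convergence rate. We have not determined whether the null set in Theorem 1A can be removed. For three or more states Proposition 1 still applies, but the gain region remains open.

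## Appendix A: Preliminaries

Constants $C$ may change from line to line.

### 1) Words and their weights

A *word* $w$ is a finite sequence of counts, of length $|w|$. Starting from belief $\pi$, it has probability $\mathbb P_\pi(w)>0$, which is affine in $\pi$, and it leads to belief $T_w\pi$. Put
$$m_w=\rho^{|w|}\mathbb P_{\pi_0}(w),\qquad \nu=\sum_w m_w\,\delta_{T_w\pi_0}.$$
For any $S$, there is $\beta\in(0,1)$ with
$$\sum_w m_w^\beta<\infty. \tag{2}$$
Indeed, $\sum_y\sup_\pi\mathbb P_\pi(y)^{1/2}<\infty$, so $\sup_\pi\sum_y\mathbb P_\pi(y)^\beta\to1$ as $\beta\uparrow1$. Once $\rho^\beta$ times this supremum is below $1$, the sum in (2) is bounded by a geometric series.

### 2) The two-state filter

In log-odds coordinates, $T_y$ is the map
$$u\mapsto\varphi(u)+y\gamma-(g_1-g_2),\qquad \varphi(u)=\log\frac{P_{11}e^u+P_{21}}{P_{12}e^u+P_{22}},\qquad\gamma=\log\frac{g_1}{g_2}.$$
By (A1), $0<\varphi'\le\chi$ for some $\chi<1$. Thus each $T_y$ is an increasing contraction in these coordinates. By (A3), all beliefs lie in $[p_*,1)$, and repeated zero counts decrease them to $p_*$. Since $\varphi(u+\gamma)\le\varphi(u)+\gamma$,
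$$T_0T_{y+1}\le T_1T_y. \tag{3}$$
Fix $y^*$ with $T_{y^*}0\ge\rho+\mu$.

### 3) Drift and noise

Let $\mathbb E_n$ denote expectation given the history before iteration $n$. By symmetry of $\omega^n$,
$$\mathbb E_n\zeta_l^n=\mathbb E_n\big[J(\tilde\theta[l{:}\theta_l^n+c_n])-J(\tilde\theta[l{:}\theta_l^n-c_n])\big],\qquad\tilde\theta=\theta^n+c_n\omega^n. \tag{4}$$
If two policies first disagree at time $t$, their revenues differ by at most $M\rho^t$. Hence, for $u<v$,
$$|J(\theta[l{:}u])-J(\theta[l{:}v])|\le M\nu[u,v),\qquad|\mathbb E_n\zeta_l^n|\le M\nu[\theta_l^n-c_n,\theta_l^n+c_n). \tag{5}$$

There is $\eta\in(0,M]$ such that, given the history and $\omega^n$,
$$\mathbb P(R_n^+-R_n^-\ge\eta)\ge\eta,\qquad\mathbb P(R_n^+-R_n^-\le-\eta)\ge\eta. \tag{6}$$
To see this, suppose the first $L$ counts of a session equal $y^*$. The ads then occur at times $0,\dots,L-1$ or $1,\dots,L$. If the chain is in state 1 at times $0,\dots,L$, the revenue is at least $\rho r_1\sum_{j<L}\rho^j$. If it is in state 2 at those times, the revenue is at most $r_2\sum_{j<L}\rho^j$. Both events have fixed positive probability, so (A2) and independence give (6).

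### 4) The advantage of stopping

Rescaling the rewards only rescales $\varepsilon$. We may therefore write the expected reward as $r(p)=p+b$, where $b=r_2/(r_1-r_2)$.

Let $\mathcal Kf(p)=\mathbb E_pf(p_1)$. This operator preserves monotonicity, since $T_yp$ increases in both arguments and the count is stochastically increasing in $p$. It sends the identity to a function of slope $P_{11}-P_{21}\in(0,1)$. Applying it to $f$ and $Cp-f$ shows that it preserves the class of nondecreasing $C$-Lipschitz functions.

The value functions satisfy $V_0=0$ and $V_l=\max(G_l,\rho\mathcal KV_l)$, where $G_l=r+\rho\mathcal KV_{l-1}$. Put $D_l=G_l-\rho\mathcal KV_l$ and $D_0=0$. Then
$$D_l=h_l+\rho\mathcal K\min(D_l,0),\qquad h_l:=G_l-\rho\mathcal KG_l=r-\rho\mathcal Kr+\rho\mathcal K\max(D_{l-1},0). \tag{7}$$
The first equation exhibits $D_l$ as the fixed point of a monotone contraction. Iteration and induction on $l$ give:

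- $D_l$ has slopes between $1-\rho$ and a constant independent of $b$.
- $D_l\ge D_{l-1}$ for $l\ge2$.
- Raising $b$ by $\delta$ raises $D_l$ by at least $(1-\rho)\delta$.

Also $V_l-V_{l-1}\le1+b$, so $D_l(\rho)\ge(1-\rho)b>0$. The thresholds $\theta_l^*=\min\{p\in[0,1]:D_l(p)\ge0\}$ are therefore optimal, nested and below $\rho$. This recovers the two-state case of the structure in [1].

### 5) Moving one threshold

Let $J_k^\theta(p)$ be the revenue of $\theta$ from belief $p$ with $k$ ads. Put
$$\ell_l=\rho\mathcal K(V_{l-1}-J_{l-1}^\theta)\ge0,\qquad\tau(v)=\inf\{t\ge1:p_t\ge v\}.$$
The loss $\ell_l$ depends only on the $\theta_k$ with $k<l$. For $u<v$, conditioning at the first disagreement gives
$$J(\theta[l{:}u])-J(\theta[l{:}v])=\mathbb E\big[\rho^{\tau_l}A_v(p_{\tau_l});\ p_{\tau_l}<v\big], \tag{8}$$
where $\tau_l$ belongs to the policy $\theta[l{:}u]$, and
$$A_v(x)=D_l^v(x)-\ell_l(x)+\mathbb E_x\big[\rho^{\tau(v)}\ell_l(p_{\tau(v)})\big],\qquad D_l^v(x)=G_l(x)-\mathbb E_x\big[\rho^{\tau(v)}G_l(p_{\tau(v)})\big].$$
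With $\alpha=(1-\rho)^2$, we claim that
$$A_v(x)\ge\alpha(x-\theta_l^*)-\ell_l(x)\qquad(x\ge\theta_l^*), \tag{9}$$
$$A_v(x)\le-\alpha(\theta_l^*-v)+\mathbb E_x\big[\rho^{\tau(v)}\ell_l(p_{\tau(v)})\big]\qquad(x\le v<\theta_l^*). \tag{10}$$
Optimality gives $D_l^v\ge D_l$, and hence (9).

For (10), put $d=-D_l(v)\ge(1-\rho)(\theta_l^*-v)$. The function $D_l^v$ is the fixed point of the monotone contraction $f\mapsto h_l+\rho\mathcal K(f1_{[0,v)})$. We have
$$(D_l+\rho d)1_{[0,v)}\le\min(D_l,0)+d,$$
so by (7) the function $D_l+\rho d$ is a supersolution. Thus $D_l^v(x)\le D_l(x)+\rho d\le-(1-\rho)d$ for $x\le v$, which proves (10).

### 6) A scale function estimate

Let $H$ be nondecreasing, with slope at least $k$ within distance $\eta s_n$ of $x=\theta_l^n$. Let $\Phi_\pm$ be primitives of $e^{\pm H}$. Then
$$\pm\,\mathbb E_n\big[\Phi_\pm(x+s_n\zeta_l^n)-\Phi_\pm(x)\big]\ge s_ne^{\pm H(x)}\Big(\tfrac12\eta^3ks_n-M\nu[x-c_n,x+c_n]\Big). \tag{11}$$
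Indeed, $\Phi_+$ lies above its tangent at $x$. On $\{\zeta_l^n\ge\eta\}$ the excess is at least $e^{H(x)}k\eta^2s_n^2/2$. Now use (5) and (6). The case of $\Phi_-$ follows by reflection.

## Appendix B: Proofs

### Proof of Proposition 1

For each word $w$ and each $l$, the decision at belief $T_w\pi_0$ changes across a hyperplane in parameter space. Let $d_{w,l}(\theta)$ be the distance to that hyperplane.

Since $\beta<1$, the integral of $d_{w,l}^{-\beta}$ over a fixed ball is bounded uniformly in $w$ and $l$. By (2), $\sum(m_w/d_{w,l})^\beta<\infty$ almost everywhere. At such a point $\sum m_w/d_{w,l}<\infty$. Writing $t=|\theta'-\theta|$, we obtain
$$|J(\theta')-J(\theta)|\le M\sum_{d_{w,l}\le t}m_w\le Mt\sum_{d_{w,l}\le t}\frac{m_w}{d_{w,l}}=o(t).\qquad\blacksquare$$

### Proof of Proposition 2

The loss of a policy is the expected discounted sum of $|D_k(p_t)|$ over its wrong decisions, where $k$ is the current number of ads. A wrong decision requires $p_t$ to lie between $\theta_k$ and $\theta_k^*$.

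If $\theta_k^*>0$, the Lipschitz bound gives $|D_k(p_t)|\le C|\theta_k-\theta_k^*|$. If $\theta_k^*=0$, a wrong decision requires $\theta_k>p_*$, so the same bound holds with a larger $C$. Therefore
$$\ell_l\le C\max_{k<l}|\theta_k-\theta_k^*|\quad\text{on }[p_*,1).$$
Choose $\epsilon_0$ with $C\epsilon_0\le\alpha/2$, and apply (8)–(10). $\blacksquare$

### Proof of Proposition 3

Write $x=\theta-\theta^*$ and $\|x\|=\max_l(\epsilon_0/4)^l|x_l|$. Fix $\delta>0$. Let $q$ be the convolution of this norm with a smooth probability density that is even in each coordinate. Then $q$ is smooth, convex and nondecreasing in each $|x_l|$.

If the density has small enough support, the following hold whenever $\theta\in\Theta$ and $\|x\|\ge\delta$.

- We have $x\cdot\nabla q(x)\ge q(x)-q(0)\ge\delta/2$. So $|\nabla q|$ is bounded away from zero.
- If $\partial_lq(x)\ne0$, then coordinate $l$ attains the norm at a nearby point. Hence $|x_l|\ge\delta/2$, and $|x_k|\le\epsilon_0|x_l|/3$ for $k<l$.

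For large $n$, apply Proposition 2 in (4), with $|x_l|/2$ in place of $\delta$. This gives $\nabla q\cdot\mathbb E_n\zeta^n\le0$. By (6), $\mathbb E_n(\nabla q\cdot\zeta^n)^2\ge\eta^3|\nabla q|^2$.

The function $F=e^{-Bq}$ has Hessian $F\,(B^2\nabla q\nabla q^\top-B\nabla^2q)$. Projection does not increase any $|x_l|$, so it does not decrease $F$. For a large fixed $B$ and all large $n$, Taylor's formula therefore gives a constant $C_1>0$ with
$$\mathbb E_nF(\theta^{n+1}-\theta^*)-F(\theta^n-\theta^*)\ge C_1s_n^2\quad\text{when }\|\theta^n-\theta^*\|\ge\delta.$$
Since $F$ is bounded and $\sum s_n^2=\infty$, optional stopping shows that the set $\|x\|<\delta$ is almost surely visited after any given time. $\blacksquare$

### Proof of Proposition 4

**Step 1: the exceptional rewards.** Call $z\in(0,1)$ *regular* if $\nu\{z\}=0$ and
$$\sum_w\rho^{|w|}\mathbb P_x(w)\,1\{x<T_wx<z\}=o(z-x)\quad\text{as }x\uparrow z. \tag{12}$$
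For nonempty $w$, let $z_w$ be the fixed point of $T_w$. By contraction, if $x<T_wx<z$ and $x$ is near $z$, then $|z_w-z|\le C(z-x)$, with $C$ independent of $w$. The sum in (12) is thus at most the mass within distance $C(z-x)$ of $z$ under the finite atomic measure
$$\sum_{|w|\ge1}\rho^{|w|}\big(\mathbb P_0(w)+\mathbb P_1(w)\big)\delta_{z_w}.$$
A singular measure has derivative zero almost everywhere. So the irregular points form a null set, which does not depend on $b$.

If $\theta_l^*(b)$ and $\theta_l^*(b')$ are positive, the properties following (7) give
$$(1-\rho)|b-b'|\le C|\theta_l^*(b)-\theta_l^*(b')|.$$
Lipschitz maps preserve null sets. Hence, outside a null set $\mathcal N$ of ratios $r_2/r_1=b/(1+b)$, every $\theta_l^*$ is zero or regular.

**Step 2: the induction.** Let $\tau_l^*$ be the ad times of $\theta^*$, with $\tau_{L+1}^*=-1$. Define
$$Z_l=\max\{p_t:\tau_{l+1}^*<t<\tau_l^*\},\qquad Z_l'=p_{\tau_l^*},$$
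with $\max\emptyset=-\infty$. These variables take countably many values, and $Z_l<\theta_l^*<Z_l'$. We choose $I_L,\dots,I_1$ in this order. Let $\mathcal G_{L+1}$ be the sure event, and put
$$\mathcal G_l=\mathcal G_{l+1}\cap\{Z_l\le x_l^-,\ Z_l'\ge x_l^+\}.$$
On $\mathcal G_l$, any policy with $\theta_k\in I_k$ for $k\ge l$ places ads $L,\dots,l$ at the optimal times.

Let $\Delta_l(x)$ be the probability that $\theta$ and $\theta^*$ ever disagree when started one step after belief $x$ with $l-1$ ads. Then $\ell_l\le M\Delta_l$ and $\Delta_1=0$.

Call $x$ *secured* if $x=T_wp_0$ for a word $w$ on which $\mathcal G_l$ holds and by whose end $\theta^*$ has placed exactly ads $L,\dots,l$. If $\theta_k\in I_k$ for all $k<l$, conditioning on $w$ gives
$$\Delta_l(x)\le\mathbb P(\mathcal G_l\setminus\mathcal G_1)/\mathbb P_{p_0}(w). \tag{13}$$
At stage $l$ we will achieve $\mathbb P(\mathcal G_l)>0$ and $\mathbb P(\mathcal G_{l+1}\setminus\mathcal G_l)\le\epsilon_l$, for any prescribed $\epsilon_l>0$. The tolerances $\epsilon_k$ with $k<l$ are chosen afterwards. By (13), we may therefore require $\Delta_l$ to be as small as we wish on any finite set of secured beliefs.

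**Step 3: the lower endpoint.** Let $\mathcal Z$ be the set of values that $Z_l$ takes with positive probability on $\mathcal G_{l+1}$, and let $z=\sup\mathcal Z$. If $z=-\infty$, put $x_l^-=-\infty$ and go to Step 4.

Otherwise, for finite $x\in\mathcal Z$, start the belief at $x$. Let $\tau$ be the first time it exceeds $x$, and let $\hat p=p_\tau$. Some history in $\mathcal G_{l+1}$ ends at $x$ with $x$ the running maximum of stage $l$. Extending that history shows two things:

- Every possible value $\hat p<\theta_l^*$ belongs to $\mathcal Z$, as one sees by appending the count $y^*$.
- Every possible value $\hat p>\theta_l^*$ is a possible value of $Z_l'$ on $\mathcal G_{l+1}\cap\{Z_l\le x\}$.

Letting $v\downarrow x$ in (10) gives
$$A_{x+}(x)\le-\alpha(\theta_l^*-x)+M\mathbb E_x[\rho^\tau\Delta_l(\hat p);\hat p<\theta_l^*]+M\mathbb E_x[\Delta_l(\hat p);\hat p>\theta_l^*]. \tag{14}$$
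We choose $x=x_l^-\in\mathcal Z$ so that $\mathbb P(\mathcal G_{l+1},Z_l>x)\le\epsilon_l/2$ and the middle term of (14) is at most $\alpha(\theta_l^*-x)/2$.

If $z\in\mathcal Z$, take $x=z$; both quantities vanish. If $z\notin\mathcal Z$, the first requirement holds for all $x$ near $z$. So does the second in each of the following cases:

- $l=1$;
- $z=\theta_l^*$, by (12);
- $z<\theta_l^*$ and $\mathbb E_x[\rho^\tau;\hat p<\theta_l^*]\to0$ as $x\uparrow z$ in $\mathcal Z$.

Consider the remaining case. By dominated convergence, one nonempty word $w$ realizes the passage to $\hat p<z$ along a sequence $x\uparrow z$. Hence
$$T_wz=z,\qquad T_{w'}z\le z\quad\text{for every prefix }w'\text{ of }w.$$
Since $z>p_*$, this word contains a positive count. It follows that $T_1p_*\le z<\theta_l^*$.

*Securing beliefs near $z$.* Take a history in $\mathcal G_{l+1}$ that ends during stage $l$ at a belief $x_0<\theta_l^*$. Let $y\ge0$ be the largest count with $x_1:=T_yx_0<\theta_l^*$.

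If $T_1x_1<\theta_l^*$, append the counts $y+1,0$. The first triggers ad $l$. By (3), the final belief is at most $T_1x_1<\theta_l^*$.

Otherwise let $j\ge0$ be the largest integer with $T_1T_0^jx_1\ge\theta_l^*$; it exists because $T_1p_*<\theta_l^*$. Append $y$, then $j$ zeros, then $1,0$. The penultimate count triggers ad $l$. By (3), the final belief is at most $T_1T_0^{j+1}x_1<\theta_l^*$.

Call the resulting history $h$. Since $\theta_l^*\le\theta_{l-1}^*$, ad $l-1$ has not been placed. Append zeros until the belief $\tilde x_0$ is below $z$, and then copies of $w$. No further ad is placed, and $\tilde x_j=T_w^j\tilde x_0$ increases strictly to $z$. All the $\tilde x_j$ are secured provided that
$$x_l^-\ge Z_l(h),\qquad x_l^+\le Z_l'(h).$$
The first condition holds for $x_l^-$ near $z$, because $Z_l(h)\in\mathcal Z$. Step 4 ensures the second.

*Controlling the beliefs between them.* Put $\delta=\alpha(\theta_l^*-z)/(4M)$. Choose a finite set $\mathcal W$ of words of equal length, each containing at least $L$ counts $\ge y^*$, with $\mathbb P_p(\mathcal W)\ge1-\delta$ for $p=0,1$ and hence for all $p$. The policy $\theta^*$ places all its remaining ads during any such word. By monotonicity of the filter, its actions along these words are the same for all starting beliefs in some interval $[\tilde x_i,z)$.

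Fix $x=x_l^-\in\mathcal Z$ with $x\ge\tilde x_i$, close enough to $z$ to meet the earlier conditions. Then choose $j>i$ with $\mathbb P_x(\tilde x_j<\hat p<\theta_l^*)\le\delta$.

Require $\Delta_l(\tilde x_i)$ and $\Delta_l(\tilde x_j)$ to be smaller than the probability of each word of $\mathcal W$ from those beliefs. Then $\theta$ agrees with $\theta^*$ along $\mathcal W$ from both beliefs. By monotonicity, it also agrees from every belief between them. Hence $\Delta_l\le\delta$ on $[\tilde x_i,\tilde x_j]$. The middle term of (14) is at most $2M\delta\le\alpha(\theta_l^*-x)/2$, as required.

**Step 4: the upper endpoint.** Choose a nonempty finite set $F$ of possible values of $Z_l'$ on $\mathcal G_{l+1}\cap\{Z_l\le x_l^-\}$. Include $Z_l'(h)$ if $h$ was constructed. Take $F$ so large that
$$\mathbb P(\mathcal G_{l+1},\,Z_l\le x_l^-,\,Z_l'\notin F)\le\epsilon_l/2$$
and, if $x_l^-$ is finite,
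$$M\,\mathbb P_{x_l^-}(\hat p>\theta_l^*,\ \hat p\notin F)\le\alpha(\theta_l^*-x_l^-)/8.$$
Put $x_l^+=\min F$. The probability requirements of Step 2 now hold, and every point of $F$ is secured. Requiring $\Delta_l$ to be small on $F$, we obtain from (14) and (9)
$$A_{x+}(x)\le-\tfrac\alpha4(\theta_l^*-x)\ \text{ at a finite }x=x_l^-,\qquad A_{x+}(x)\ge\tfrac\alpha2(x-\theta_l^*)\ \text{ at }x=x_l^+,$$
whenever $\theta_k\in I_k$ for all $k<l$.

By (8),
$$J(\theta[l{:}x])-J(\theta[l{:}x+])=\mathbb E[\rho^{\tau_l};p_{\tau_l}=x]\;A_{x+}(x).$$
So the outward drops are nonnegative. For either finite endpoint $x$, fix a word $w$ in $\mathcal G_{l+1}$ whose last belief equals $x$ and is the first belief $\ge x$ of stage $l$. If also $\theta_k\in I_k$ for $k>l$, the expectation above is at least $m_w>0$. This proves the second assertion. The first follows by taking $M\sum_{l=1}^L\epsilon_l\le\epsilon$. $\blacksquare$

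### Proof of Theorem 1A

Fix the box $\mathcal I$ of Proposition 4. It suffices to show that almost surely $\theta^n\in\mathcal I$ for all large $n$.

Put $\eta_2=2^{-L}\eta_1$. Choose weights $\lambda_l\ge1$ with
$$\lambda_l\eta_2\ge\eta_2+M\sum_{k>l}\lambda_k,$$
and let $\delta=1/(4\sum_l\lambda_l)$. Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,-\delta]$ and $\psi'=1$ on $[0,\infty)$. Omitting infinite endpoints, define
$$U_n(\theta)=\sum_l\lambda_l\left[\psi\Big(1-\frac{x_l^+-\theta_l}{c_n}\Big)+\psi\Big(1-\frac{\theta_l-x_l^-}{c_n}\Big)\right],\qquad u_n=U_n(\theta^n).$$
For large $n$, at most one term per coordinate is nonzero, and $U_n$ vanishes on a fixed neighbourhood of $\theta^*$. Also $U_n(\theta)<1$ implies $\theta\in\mathcal I$.

Call coordinate $l$ *active* if its window $[\theta_l^n-c_n,\theta_l^n+c_n)$ contains an endpoint of $I_l$. Suppose $1/4<u_n\le3/4$. Since $\psi(0)\le\delta$, some coordinate is active. Let $l$ be the least one. For each endpoint $x$ we have $\nu([x-3c_n,x+3c_n]\setminus\{x\})\to0$. We use this to bound each coordinate's contribution to $c_n\nabla U_n\cdot\mathbb E_n\zeta^n$.

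- For $k<l$, either $\partial_kU_n=0$, or the window lies within $3c_n$ of an endpoint and omits it. By (5), the contribution is $o(1)$.
- For coordinate $l$, all perturbed coordinates $k<l$ lie in $I_k$. With probability at least $2^{-L}$, so do all those with $k>l$. By (4), (5) and Proposition 4, the contribution is at most $-\lambda_l\eta_2+o(1)$.
- For $k>l$, the contribution is at most $M\lambda_k$.

The sum is at most $-\eta_2+o(1)$, uniformly.

Put $\Lambda_n=s_n/c_n\asymp n^{2\Upsilon-\kappa}$. An unprojected step changes $U_n$ by $O(\Lambda_n)$, with Taylor remainder $O(\Lambda_n^2)$. Projection cannot increase $U_n$. Inside $\mathcal I$, neither can replacing $c_n$ by $c_{n+1}$. Hence, for large $n$ and $u_n\le3/4$,
$$u_{n+1}\le u_n+\Lambda_n\xi_n,\qquad|\xi_n|\le C,\qquad\mathbb E_n\xi_n\le-\eta_2/2\ \text{ if }u_n>1/4.$$

We finish with the exponential drift argument of Hajek [12]. Let $\bar\Lambda_m=\sup_{n\ge m}\Lambda_n$. For a small fixed $B>0$ and large $m$, the process $\exp(Bu_n/\bar\Lambda_m)$, $n\ge m$, is a supermartingale until $u_n$ leaves $(1/4,3/4]$. The probability that $u_m\in(1/4,1/2]$ and the next exit is upward is therefore at most $\exp(-B/(4\bar\Lambda_m))$. This is summable because $\kappa>2\Upsilon$.

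By the Borel–Cantelli lemma, $u_n$ crosses from $1/4$ to above $3/4$ only finitely often. By Proposition 3, $u_n=0$ infinitely often. So eventually $u_n\le3/4$ and $\theta^n\in\mathcal I$. $\blacksquare$

### Proof of Theorem 1B

We show that $\theta_l^n$ almost surely reaches $\rho$ after any given time. The argument for $0$ is symmetric.

If $\kappa\le\Upsilon$, then $\inf s_n>0$. By (6), a fixed number of steps reaches $\rho$ with probability bounded below, which suffices.

Otherwise $s_n\to0$, $c_n=O(s_n)$, and $\kappa-\Upsilon\le\kappa/2\le1/2$. Put $d_n=c_n+Ms_n\asymp s_n$ and
$$H_n(x)=B\int_{-1}^x\Big(1+\frac{\nu[u-d_n,u+d_n]}{d_n}\Big)du,\qquad\Phi_n(x)=\int_0^xe^{H_n(u)}du.$$
These functions are bounded on $[-1,2]$, uniformly in $n$. For a large fixed $B$, (11) shows that an unprojected step raises $\Phi_n$ by at least $s_n^2$ in conditional mean.

Each atom of $\nu$ contributes a ramp of width $2d_n$ to $H_n$. Comparing ramps gives $\int_{-1}^2|H_{n+1}-H_n|\le C|d_{n+1}-d_n|$. Therefore
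$$\sup_{[-1,2]}|\Phi_{n+1}-\Phi_n|=O(s_n/n)=o(s_n^2).$$
Projection at $0$ only raises $\Phi_n$. Stop when the unprojected coordinate first reaches or exceeds $\rho$. Since $\Phi_n$ is bounded and $\sum s_n^2=\infty$, this time is almost surely finite. $\blacksquare$

### Proof of Theorem 1C and the equivalence

Here $\sum s_n=\infty$ and $\sum s_n^2<\infty$.

*Reaching a target.* Fix $\theta^\circ\in\Theta$. At each step, with conditional probability at least $2^{-L}\eta$, every coordinate of $\omega^n$ points towards $\theta^\circ$ and $R_n^+-R_n^-\ge\eta$. Along such steps, the sup-norm distance $d_n$ to $\theta^\circ$ satisfies
$$d_{n+1}\le\max(d_n-\eta s_n,\ Ms_n).$$
This recursion tends to zero. Hence, for each $\delta>0$ and all large $N$, the iterate $\theta^N$ is within $\delta$ of $\theta^\circ$ with positive probability.

*Remaining there.* Suppose that each interval $[\theta_l^\circ-3\delta,\theta_l^\circ+3\delta]$ lies in $(0,\rho)$ and has $\nu$-measure zero. By (5), for large $N$ the iterates form a martingale until their distance from $\theta^\circ$ exceeds $2\delta$. Its total variance is at most $C\sum_{n\ge N}s_n^2$, which tends to zero. By Doob's inequality and martingale convergence, with conditional probability at least $1/2$ the iterates stay within $2\delta$ and converge.

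Since $\nu[0,p_*)=0$, this proves part C.

Finally, suppose $p_0<\theta_L^*$. In cases B and C, with positive probability $\theta_L^n\le p_0$ infinitely often. At those iterations,
$$J(\theta^n)\le G_L(p_0)=J^*+D_L(p_0)<J^*.$$
Together with part A, this proves the equivalence. $\blacksquare$

### Proof of Theorem 2

**Part A, case (i).** Work in log-odds. The range of $\varphi$ has length $\log(P_{11}P_{22}/(P_{12}P_{21}))<\gamma$. So the ranges of the maps $T_y$ are bounded, equally spaced and separated by gaps.

Any open interval in the support of $\nu$ lies in one of these ranges. Its preimage is again an interval in the support, and is at least $1/\chi$ times as long. Iterating contradicts the bound on the lengths. Thus the support is nowhere dense. Every open $O$ therefore contains a cube to which the preceding proof applies.

**Part A, case (ii).** We bound the movement of one coordinate during $N\le n\le2N$, conditionally on $\theta_l^N=a$. Put $c=c_N$ and $s=s_N$. Then $s=o(c)$, and $s_n\asymp s$ in this range. Define
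$$H(x)=\frac Bs\int_{-\infty}^x\nu[u-2c,u+2c]\,du,\qquad F_y(x)=\int_y^{\max(x,y)}e^{H(y)-H(u)}du,\qquad F=\int_a^\infty F_y\,dy.$$
For a large fixed $B$, (11) shows that an unprojected step from $x$ does not increase $F_y$ in mean when $y<x-Ms_n$. When $y>x+Ms_n$, the step leaves $F_y$ unchanged. Each $F_y$ is 1-Lipschitz, so the remaining $y$ contribute at most $2M^2s_n^2$ to the mean increment of $F$. Projection cannot increase $F$. Optional stopping gives
$$\mathbb P\Big(\max_{N\le n\le2N}\theta_l^n\ge a+d\Big)\le\frac{CNs^2}{F(a+d)}. \tag{15}$$

By (2), the atoms of $\nu$ other than the $k$ heaviest have total mass at most $Ck^{-\sigma}$, where $\sigma=1/\beta-1>0$. Suppose $8kc\le d$. Remove from $[a,a+d]$ the $2c$-neighbourhoods of those $k$ atoms. At most $k+1$ intervals remain, of total length at least $d/2$. On them, $H$ increases by at most $Cck^{-\sigma}/s$ in total.

Subdivide them into $K\le C(k+ck^{-\sigma}/s)$ intervals, on each of which $H$ increases by at most $1$. An interval of length $t$ contributes at least $t^2/(2e)$ to $F(a+d)$. By the Cauchy–Schwarz inequality, $F(a+d)\ge d^2/(8eK)$. The probability in (15) is therefore at most
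$$Cd^{-2}\big(kN^{1+2\Upsilon-2\kappa}+k^{-\sigma}N^{1-\kappa}\big). \tag{16}$$
The same bound holds for downward movement.

Take $k=\lceil N^{\delta_1}\rceil$ and $d=N^{-\delta_2}$, where
$$\delta_1=\tfrac12\min(\Upsilon,1-2\Upsilon),\qquad\delta_2=\tfrac14\min(1,\sigma)\,\delta_1.$$
Then $8kc\le d$ for large $N$. Both terms of (16) are negative powers of $N$ when $\kappa=1$, and hence for all $\kappa$ above some $\kappa_0<1$.

Sum over the coordinates and over the blocks starting at $N,2N,4N,\dots$. The total allowed displacement and the total failure probability both tend to zero as $N\to\infty$, uniformly in $\theta^N$. So, with conditional probability tending to one, the iterates converge and stay within any prescribed distance of $\theta^N$. Since any target can be approached with positive probability, part A follows.

**Part B.** The condition $T_1p_*\le T_0p_0$ implies that the intervals $T_y[p_*,p_0]$ cover $[p_*,1)$. Thus every $x_0\in(p_0,\rho)$ has a backward orbit $x_{i-1}=T_{y_i}x_i$, with $x_i\in[p_*,p_0]$ for all $i\ge1$.

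From $p_0$, observe $j$ zeros and then $y_k,\dots,y_1$. As $j,k\to\infty$, monotonicity and contraction show that the final belief tends to $x_0$, while all earlier beliefs are at most $p_0+o(1)$. Hence, for any $p_0<u<v<\rho$, the first belief $\ge u$ lies below $v$ with positive probability.

Choose $\delta>0$ with $\max(p_0,\theta_L^*)+\delta<\rho$. Consider the nonempty open subset of $\Theta$ given by
$$\max(p_0,\theta_L^*)+\delta<\theta_L<\rho,\qquad|\theta_k-\theta_k^*|<\epsilon_0\delta\quad(k<L).$$
There $\ell_L\le\alpha\delta/2$, so (8) and (9) show that $J$ is strictly decreasing in $\theta_L$. This set contains no local maximum, and part A applies to it. $\blacksquare$
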